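# A Sharp Phase Limit for Iterative Linearization in Nonlinear Diffractive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply scattering objects are often imaged by iterative linearization (IL), also called the Born iterative method, which alternates a forward solve with a linear inversion in which the total field is frozen. IL is observed to break down as the contrast grows. In this paper, we locate the breakdown for objects that are large compared with the wavelength. In 2D, the controlling quantity is the phase shift along a line. Its critical value is $\arccos(-r)$, where $r\in[0,1]$ is the ratio of the illumination received from the two ends of the line. This gives $\pi$ for balanced and $\pi/2$ for one-sided illumination. We prove that every bounded object exceeding this limit is an unstable fixed point of IL, on all sufficiently fine grids and for every step size and momentum. Below the limit, every smooth nonnegative object is stable once finitely many coarse components are held fixed, and some objects arbitrarily close to the limit are stable with nothing held fixed. The exact gradient is subject to no such local limit.

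## I. Introduction

Recovering the permittivity of an object from the waves it scatters is a nonlinear problem, because the field inside the object depends on the unknown. An inexpensive way to handle this dependence is iterative linearization (IL) [2], [3]. It computes the total field of the current estimate, freezes that field, and updates the estimate from the resulting linear problem.

Ma, Mansour, Liu, Boufounos and Kamilov [1] compared IL with their method CISOR, which minimizes the nonlinear misfit by a relaxed form of FISTA. The two search directions differ by a single term, the one that requires an adjoint solve. In the simulations of [1], IL matched CISOR at low contrast and then failed.

With exact data and no regularizer, the true object is a fixed point of IL at every contrast. It is therefore natural to ask when that fixed point loses its stability.

We study this question for objects that are many wavelengths across and shift the phase of the wave by an amount of order one. All orders of scattering contribute in this regime. The main difficulty is that the linearized iteration is not symmetric, so a negative direction of its quadratic form need not produce an unstable eigenvalue.

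### A. Contributions

- We derive the high-frequency limit of the linearized IL iteration for arbitrary bounded objects. It is a weighted backprojection of the X-ray transform.
- We give an explicit critical phase shift and prove that every 2D object exceeding it is unstable. No relation between pixel size and wavelength is required.
- We prove that the critical value is sharp, and that the exact gradient removes the instability.
- We extend the instability criterion to scalar 3D imaging, where the limit for spherically symmetric objects under uniform illumination is again $\pi$.

### B. Related Work

The closest earlier statement is the rule of Slaney, Kak and Larsen [4], supported by physical reasoning and simulation, that the *first* Born approximation requires a phase shift below $\pi$. It does not address an iteration that recomputes the field.

Rigorous results for Born-type inversion give sufficient conditions based on smallness or coherence. They cover the Born approximation [5], the inverse Born series and its restarted form [6], [7], and nonlinear hard thresholding [8]. The recent high-frequency analysis in [9] concerns the forward Born series. We know of no earlier sharp stability limit for IL, or of a result relating such a limit to the illumination.

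In linear tomography, it is known that an unmatched backprojector can create unstable eigenvalues [10]. Here the scatterer itself creates the mismatch.

Our proofs use several existing ideas. The limiting field is the eikonal approximation [11]. The resolvent bound combines a Morawetz inequality [12] with an exponential weight, in the spirit of [13]. The passage from quadratic forms to eigenvalues adapts Kahan's argument for nearly Hermitian matrices [14]. We also use collectively compact approximation [15] and the symbol calculus for weighted X-ray transforms [16].

## II. Problem Formulation

Let $d\in\{2,3\}$, let $S$ be the unit sphere, and let $\Omega$ be an open set whose closure lies in the unit ball $B_1\subset\mathbb R^d$. The background permittivity is one. At wavenumber $k$, we write the permittivity contrast as
$$f=2q/k,$$
where $q\in L^\infty(\Omega)$ is real and is extended by zero. The refractive index is then $1+q/k+O(k^{-2})$, so $q$ is the phase gained per unit length. We keep $q$ fixed and take $k$ large.

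Let $g_k$ be the outgoing fundamental solution of $-\Delta-k^2$. Put $e_\theta(x)=e^{ik\theta\cdot x}$ and $c_k=(k/2\pi)^{(d-1)/2}$, and define
$$GF=2k\,g_k*F,\qquad HF(\omega)=c_k\int F\,\overline{e_\omega}\,dx .$$
The total field and the normalized far-field data are
$$u_\theta=e_\theta+G(qu_\theta),\qquad \mathcal Z(q)(\theta,\cdot)=H(qu_\theta).\tag{1}$$
A bounded measurable density $\nu\ge0$ on $S$ describes the illumination, and the data space is $L^2(S\times S,\nu(\theta)\,d\theta\,d\omega)$. The measurements are $\mathbf y=\mathcal Z(q_*)$, and the misfit is $\mathcal D(q)=\frac12\|\mathcal Z(q)-\mathbf y\|^2$.

The frozen-field operator and the derivative of $\mathcal Z$ are, respectively,
$$K(q)h=H(hu_\theta),\qquad J(q)h=H(I-qG)^{-1}(hu_\theta).$$
They act on real functions $h$, and their adjoints refer to the real part of the data inner product. The exact gradient is $J^*(\mathcal Z-\mathbf y)$. IL uses $K^*(\mathcal Z-\mathbf y)$, which omits the term $\mathbf G^{\mathrm H}\mathbf v$ in [1, Proposition 1].

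We search in $q_*+V$, where $V\subset L^\infty(\Omega)$ is finite-dimensional with $L^2$-orthogonal projection $\Pi$. If $V$ is a pixel space containing $q_*$, the search space is just $V$. Starting from $s_1=q_0$, IL takes the form
$$\begin{aligned}
q_n&=s_n-\gamma\,(I+\eta\,\Pi K^*K\Pi)^{-1}\Pi K^*\big(\mathcal Z(s_n)-\mathbf y\big),\qquad K=K(s_n),\\
s_{n+1}&=q_n+\beta_n(q_n-q_{n-1}),
\end{aligned}\tag{2}$$
with $\gamma>0$, $\eta\ge0$ and $\beta_n\ge0$.

The choice $\eta=0$ gives a gradient step on the frozen problem. The choice $\eta=\gamma$ solves that problem exactly with the damping term $\|q-s_n\|^2/(2\gamma)$. The momentum may be that of ISTA, FISTA, or the relaxed FISTA of [1], for which $\beta_n\to\alpha<1$. We include no total variation (TV) term, so $q_*$ is an exact fixed point.

Since the residual vanishes at $q_*$, the derivative of $s_n\mapsto q_n$ there is $I-\gamma A$, where
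$$A=(I+\eta\,\Pi P_k\Pi)^{-1}\Pi T_k\Pi,\qquad T_k=K(q_*)^*J(q_*),\qquad P_k=K(q_*)^*K(q_*).\tag{3}$$

## III. Proposed Criterion

### A. Critical Phase Shift

Let $R_\theta h(x)=\int_{\mathbb R}h(x+t\theta)\,dt$ be the X-ray transform. The phase shift along a line is $\Phi=R_\theta q_*$. The part accumulated after the point $x$ is
$$\Phi^+(x,\theta)=\int_0^\infty q_*(x+t\theta)\,dt .$$
IL accounts for the phase gained on the way to $x$ but omits $\Phi^+$. The effect of this omission is measured by the weight
$$w(x,\theta)=\nu(\theta)\cos\Phi^+(x,\theta)+\nu(-\theta)\cos\Phi^+(x,-\theta).\tag{4}$$

**Proposition 1.** Let $q_*\in L^\infty(\Omega)$. For large $k$, equation (1) is uniquely solvable, and $K(q_*)$ and $J(q_*)$ are bounded on $L^2(\Omega)$ uniformly in $k$. As $k\to\infty$, the operators $P_k$ converge strongly to some $P\ge0$, and $T_k$ converges strongly to
$$Th(x)=\int_\Omega w\Big(x,\frac{x'-x}{|x'-x|}\Big)\frac{h(x')}{|x'-x|^{d-1}}\,dx'.\tag{5}$$
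Moreover, if $k_j\to\infty$ and $(h_j)$ is bounded in $L^2(\Omega)$, then $(T_{k_j}h_j)$ has a convergent subsequence.

*Proof.* See Appendix B.1. ∎

Call a line with direction $\theta$ *illuminated* if $\nu(\theta)+\nu(-\theta)>0$. At the two ends of such a line, $w$ equals $\nu(\theta)\cos\Phi+\nu(-\theta)$ and $\nu(\theta)+\nu(-\theta)\cos\Phi$. As $|\Phi|$ grows, the smaller of these first vanishes at
$$\Phi_c(\theta)=\arccos\left(-\frac{\min\{\nu(\theta),\nu(-\theta)\}}{\max\{\nu(\theta),\nu(-\theta)\}}\right)\in\Big[\frac\pi2,\pi\Big].\tag{6}$$

### B. Theoretical Analysis

In this subsection $d=2$; the 3D case is treated in Appendix A. Our main result is that no object can exceed (6) and remain stable.

**Proposition 2.** Let $q_*\in L^\infty(\Omega)$, and suppose that $|\Phi|>\Phi_c$ on a set of illuminated lines of positive measure. Fix $\eta\ge0$ and a closed subspace $W\subset L^2(\Omega)$ of finite codimension. Let $V_j\subset W$ be search spaces whose projections converge strongly to the projection onto $W$.

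Then there are $c>0$, $k_0$ and $j_0$ such that, for $k\ge k_0$ and $V=V_j$ with $j\ge j_0$, the operator $A$ has an eigenvalue with real part at most $-c$. For every $\gamma>0$ and every sequence $\beta_n\ge0$, the iterates (2) satisfy
$$\Big\|\frac{\partial q_n}{\partial q_0}(q_*)\Big\|\ge(1+c\gamma)^n .\tag{7}$$
The number of eigenvalues of $A$ with negative real part tends to infinity as $k,j\to\infty$.

*Proof.* See Appendix B.2. ∎

The basic case is $W=L^2(\Omega)$, with $V_j$ given by finer and finer pixel grids. Allowing a general $W$ shows that exact knowledge of finitely many linear functionals of the object does not cure the instability. Without momentum, the linearization theorem shows that $q_*$ is also unstable in the sense of Lyapunov.

The next proposition shows that (6) cannot be lowered. We write $\|\cdot\|_{H^s}$ for the Sobolev norm on $\mathbb R^d$ and consider the condition
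$$\langle Th,h\rangle\ge c\,\|h\|_{H^{-1/2}}^2\quad\text{for all }h\in W,\text{ with some }c>0.\tag{8}$$

**Proposition 3.** Suppose that $\nu$ is smooth and every line is illuminated.

(a) If $q_*\in C_c^\infty(\Omega)$ is nonnegative and $\Phi<\Phi_c$ on every line, then (8) holds on a closed subspace $W$ of finite codimension.

(b) Let $\theta_0\in S$ and $0<\Phi_0<\Phi_c(\theta_0)$. There are an open set $\Omega$ and a nonnegative $q_*\in C_c^\infty(\Omega)$, with phase shift $\Phi_0$ along a line of direction $\theta_0$, for which (8) holds with $W=L^2(\Omega)$.

In both cases, for each $\alpha\in[0,1)$ there is $\gamma_0>0$ with the following property. Fix $\gamma\le\gamma_0$, $\eta\ge0$, a sequence $\beta_n\to\alpha$ and a search space $V\subset W$. For all sufficiently large $k$, the iteration (2) converges linearly to $q_*$ from every sufficiently close initial guess.

*Proof.* See Appendix B.3. ∎

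Thus, for such illumination, $\Phi_c(\theta_0)$ is exactly the supremum of the phase shifts in direction $\theta_0$ among smooth objects that are stable at every resolution. For each individual smooth nonnegative object, (6) is also the threshold for stability up to finitely many components.

The exact gradient behaves differently. The second part of the next proposition is a rigorous version, in this setting, of the half-cycle rule of waveform inversion [17].

**Proposition 4.** Suppose that $\nu$ is not almost everywhere zero, and fix $q_*\in L^\infty(\Omega)$ and $V$. As $k\to\infty$, the Hessian of $\mathcal D$ on $q_*+V$ at $q_*$ converges to the positive definite form
$$h\mapsto\int_S\nu(\theta)\|R_\theta h\|^2_{L^2(\theta^\perp)}\,d\theta,$$
which does not depend on $q_*$.

Moreover, let $\mathcal C\subset q_*+V$ be a compact convex set containing $q_*$. Suppose that $|R_\theta(q-q_*)|\le\Phi_0<\pi$ on almost every line, for every $q\in\mathcal C$. Then, for large $k$, the only stationary point of $\mathcal D$ on $\mathcal C$ is $q_*$.

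*Proof.* See Appendix B.4. ∎

By [1, Proposition 3], relaxed FISTA with $\gamma\le(1-\alpha^2)/(2L)$ drives the gradient mapping to zero, where $L$ is a Lipschitz constant of $\nabla\mathcal D$ on a convex set containing the iterates and extrapolated points. For large $k$, CISOR with the constraint $\mathcal C$ and no TV term therefore converges to $q_*$ from every point of $\mathcal C$.

## IV. Examples

**Homogeneous cylinder.** A cylinder of radius $a$ and excess refractive index $\Delta n$ has maximal phase shift $2ka\,\Delta n$. With $\lambda=2\pi/k$, Proposition 2 gives instability under uniform illumination when $a\,\Delta n>\lambda/4$. This is the bound proposed in [4] for the first Born approximation, so in our regime iteration does not extend that bound. Under one-sided illumination, IL is already unstable when $a\,\Delta n>\lambda/8$.

**Separation of IL from CISOR.** Take one-sided illumination, meaning $\nu(\theta)\nu(-\theta)=0$. Let $q_*$ be a strictly positive pixel image whose phase shifts have supremum less than some $\Phi_0<\pi$ and exceed $\pi/2$ on a positive measure of illuminated lines. On a sufficiently fine refinement of its grid, let
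$$\mathcal C=\{q\in V:\ q\ge0,\ R_\theta q\le\Phi_0\text{ on almost every line}\}.$$
For large $k$, CISOR converges to $q_*$ from all of $\mathcal C$. The constraints are inactive near $q_*$, so IL is unstable there even if it is projected onto $\mathcal C$.

**Comparison with the experiments in [1].** This comparison is only indicative, since those experiments use TV, finitely many transmitters and moderate frequencies.

The simulations in which IL failed place all transmitters within $\pm60^\circ$ of one direction. The limit is then $\pi/2$, that is, $\int f\,ds=\lambda/2\approx3.7$ cm along a ray in a 120 cm image.

The measured 2D data, on which IL succeeded, use transmitters in opposite pairs, so the limit is $\pi$. The nominal dimensions and refractive indices of the *FoamDielExt* target [18] give a maximal phase shift of about $2.5$, which lies between the two limits.

## V. Conclusion

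In this paper, we showed that iterative linearization has a sharp high-frequency limit in 2D, determined by the phase shift and the balance of the illumination. Beyond this limit, the instability cannot be removed by the step size, momentum or damping. It is removed by the adjoint term in the gradient of [1].

Three points are not settled here. First, the frequency threshold $k_0$ is not explicit. Second, we do not treat TV regularization or active constraints, which may suppress some unstable modes. Third, we do not know whether the exceptional components in Proposition 3(a) can be unstable for particular objects below the limit.

## VI. Appendix

### A. 3D Diffractive Imaging

For $\omega\in S$, define
$$\sigma(x,\omega)=\int_{S\cap\omega^\perp}w(x,\theta)\,d\theta,\tag{9}$$
with counting measure when $d=2$. Appendix B.2 proves the following in both dimensions: *the conclusions of Proposition 2 hold whenever $\sigma<0$ on a subset of $\Omega\times S$ of positive measure.* Propositions 3(a) and 4 hold for $d=3$ with the same proofs.

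In particular, let $d=3$ and $\nu=1$. Let $\Omega$ be a ball centered at the origin, and let $q_*$ be radial and continuous on $\overline\Omega$. Write $\Phi(p)$ for the phase shift of lines at distance $p$ from the center. By symmetry,
$$\sigma(x,x/|x|)=4\pi\cos\big(\Phi(|x|)/2\big).$$
The function $\Phi(p)$ is continuous and vanishes at the boundary radius. If $\max|\Phi|>\pi$, then $\pi<|\Phi(|x|)|<2\pi$ at some nonzero $x\in\Omega$. By continuity, $\sigma<0$ on an open set, so IL is unstable.

### B. Proofs for Theoretical Results

#### 1) Proof for Proposition 1

We write $q=q_*$. Constants $C$ are independent of $k$ and $\theta$.

**Lemma 1.** Given $\varrho,m>0$, there are $C$ and $k_0$ such that the following holds for $k\ge k_0$. Suppose that $q$ is real, $|q|\le m$, and both $q$ and $F\in L^2$ vanish outside $B_\varrho$. Then every outgoing solution of $(\Delta+k^2+2kq)v=F$ satisfies $k\|v\|_{L^2(B_\varrho)}\le C\|F\|$.

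*Proof.* By scaling, take $\varrho=1$. Let $z\in H^2_{\rm loc}$ be outgoing and solve the homogeneous Helmholtz equation outside $B_2$. By [12, Lemma 2.1],
$$\int_{\partial B_3}\Big[3\big(|\partial_rz|^2-|\nabla_{\tan}z|^2+k^2|z|^2\big)+(d-1)\operatorname{Re}(\bar z\,\partial_rz)\Big]\le6k\operatorname{Im}\int_{\partial B_3}\bar z\,\partial_rz .$$
The left side is the boundary term in Rellich's identity for the multiplier $x\cdot\nabla z+\frac{d-1}2z$. Hence $E=\int_{B_3}(|\nabla z|^2+k^2|z|^2)$ satisfies
$$E\le-2\operatorname{Re}\int_{B_3}\Big(x\cdot\nabla\bar z+\frac{d-1}2\bar z\Big)(\Delta+k^2)z+6k\operatorname{Im}\int_{\partial B_3}\bar z\,\partial_rz.\tag{10}$$

Choose a smooth radial $\chi$ with values in $[0,1]$, equal to one on $B_1$ and zero outside $B_2$. Let $\tau=2m^2$, let $\varphi$ be radial with $\nabla\varphi=\tau\chi x$, and put $z=e^\varphi v$. Then
$$(\Delta+k^2)z=2\tau\chi\,x\cdot\nabla z-2kqz+(\Delta\varphi-|\nabla\varphi|^2)z+e^\varphi F.$$
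In (10), the first two terms paired with $x\cdot\nabla\bar z$ contribute at most the integral of
$$-4\tau\chi|x\cdot\nabla z|^2+4km\chi|z||x\cdot\nabla z|\le\tfrac12k^2|z|^2.$$
The other volume terms contribute at most $CE/k+C\|F\|\sqrt E$.

Since $q$ is real and $\varphi$ is constant near $\partial B_3$, Green's formula shows that the boundary term is a constant times $k\operatorname{Im}\int\bar vF$. It is therefore at most $C\|F\|\sqrt E$. Altogether,
$$E\le(\tfrac12+C/k)E+C\|F\|\sqrt E,$$
which proves the lemma. ∎

By Lemma 1 and the Fredholm alternative, (1) is uniquely solvable, and both $G$ and $G_q=(I-Gq)^{-1}G$ are uniformly bounded on $L^2(\Omega)$. So are
$$(I-Gq)^{-1}=I+G_qq\qquad\text{and}\qquad(I-qG)^{-1}=I+qG_q.$$
The plane-wave expansion of $\operatorname{Im}g_k$ gives
$$H^*H=(G-G^*)/i,\tag{11}$$
so $H$ is uniformly bounded as well.

*The ray limit.* Put $G_\theta=\bar e_\theta Ge_\theta$ and $X_\theta F(x)=\int_0^\infty F(x-t\theta)\,dt$. We claim that $G_\theta\to iX_\theta$ strongly on $L^2(\Omega)$.

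It suffices to consider $F\in C_c^\infty(\Omega)$. Let $v=iX_\theta F$. Let $\zeta$ be a smooth function of $\theta\cdot x$, equal to one for $\theta\cdot x\le2$ and zero for $\theta\cdot x\ge3$. Applying $-\Delta-k^2$ to $e_\theta\zeta v\in C_c^\infty(B_4)$ gives
$$\zeta v=G_\theta\Big(F-i\zeta'v-\frac{\Delta(\zeta v)}{2k}\Big).$$
The last term contributes $O(1/k)$, by Lemma 1 on $B_4$.

For $x\in\Omega$ and $x'\in\operatorname{supp}(\zeta'v)$, the kernel of $G_\theta$ is
$$k\,e^{ik(|x'-x|+\theta\cdot(x'-x))}$$
times an amplitude with uniformly bounded derivatives. The derivative of the phase in $x'$ along $\theta$ is at least one. Two integrations by parts show that $G_\theta(\zeta'v)=O(1/k)$ on $\Omega$, which proves the claim.

The Volterra operators $I-iX_\theta q$ and $I-iqX_\theta$ are invertible. Our uniform bounds therefore give strong convergence of the inverses. For $h\in L^\infty(\Omega)$, we obtain in $L^2(\Omega)$
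$$a_k:=\bar e_\theta u_\theta\to a:=e^{iX_\theta q},\qquad (I-qG_\theta)^{-1}(ha_k)\to b:=\theta\cdot\nabla(aX_\theta h).$$
Indeed, $X_\theta b=aX_\theta h$ and $b=ha+iqX_\theta b$. Note also that $R_\theta b=e^{iR_\theta q}R_\theta h$.

If $F_k\to F$ and $F_k'\to F'$ in $L^2(\Omega)$, then (11) yields
$$\big\langle H(e_\theta F_k),H(e_\theta F_k')\big\rangle\to\langle(X_\theta+X_\theta^*)F,F'\rangle=\int_{\theta^\perp}R_\theta F\,\overline{R_\theta F'} .$$
For bounded real $h,h',q'$, dominated convergence in $\theta$ now gives
$$\langle T_kh,h'\rangle\to\int_S\nu\int_{\theta^\perp}R_\theta h\;R_\theta(h'\cos\Phi^+),\tag{12}$$
$$\operatorname{Re}\langle J(q)h,J(q')h\rangle\to\int_S\nu\int_{\theta^\perp}\cos\big(R_\theta(q-q')\big)(R_\theta h)^2.\tag{13}$$
In polar coordinates, the right side of (12) is $\langle Th,h'\rangle$. The form $\langle P_kh,h'\rangle$ converges in the same way.

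*Uniform boundedness.* Define $UF(\theta)=c_k\int Fu_\theta\,dx$. Since $g_k$ is even,
$$UF(\theta)=[H(I-qG)^{-1}F](-\theta),$$
so $U:L^2(\Omega)\to L^2(S)$ is uniformly bounded. Equation (1) reads
$$u_\theta(x)=e_\theta(x)+c_k^{-1}U\big(2k\,g_k(x-\cdot)\,q\big)(\theta).$$
Because $k|g_k(z)|\le Cc_k|z|^{-(d-1)/2}$, it follows that
$$\sup_{x\in\Omega}\int_S|u_\theta(x)|^2\,d\theta\le C.\tag{14}$$
Hence $K$ and $J$ are uniformly bounded on $L^2(\Omega)$. By density, $T_k\to T$ and $P_k\to P\ge0$ weakly.

We also need a bound for $K$ below $L^2$. Expanding the square gives
$$\|Kh\|^2\le C\iint|h(x)h(x')|\;\Big|c_k\!\int_S e_\omega(x'-x)\,d\omega\Big|\;\Big|c_k\!\int_Su_\theta(x)\overline{u_\theta(x')}\,d\theta\Big|\,dx\,dx'.$$
The first kernel factor is at most $C|x-x'|^{-(d-1)/2}$, so it is uniformly bounded in $L^{8/3}(dx')$. The second is the modulus of $U^*$ applied to $\theta\mapsto u_\theta(x)$, so by (14) it is uniformly bounded in $L^2(dx')$.

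Their product is symmetric in $x,x'$ and uniformly bounded in $L^{8/7}(dx')$. Young's inequality for integral kernels gives
$$\|Kh\|\le C\|h\|_{L^{16/9}}.\tag{15}$$

*Compactness.* Let $k=k_j\to\infty$, and write $K_j$ for the corresponding operators. We show that
$$h_j\rightharpoonup0\text{ in }L^2(\Omega)\quad\Longrightarrow\quad K_jh_j\to0.\tag{16}$$

First suppose that $(h_j)$ is bounded in $L^\infty$. We have $a_k\to a$ in $L^2(\Omega\times S)$, and $a$ can be approximated in that space by finite sums of products of a bounded function of $x$ and a bounded function of $\theta$. It is therefore enough to show, for $F_j\rightharpoonup0$ in $L^2(\Omega)$, that
$$c_k^2\iint_{S\times S}|\widehat F_j(k(\omega-\theta))|^2\,d\omega\,d\theta=C_d\int_{|\xi|<2k}|\widehat F_j(\xi)|^2\,m_k(|\xi|)\,d\xi$$
tends to zero. Here $m_k(s)=s^{-1}\big(1-s^2/(4k^2)\big)^{(d-3)/2}$. Fix $\Lambda>1$ and split the integral into three regions.

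- On $|\xi|\le\Lambda$, it tends to zero by dominated convergence.
- On $\Lambda<|\xi|<2k-1$, we have $m_k\le C(\Lambda^{-1}+k^{-1/2})$.
- On the remaining shell, the uniform bound for $H$ gives $\int_{|\xi|=s}|\widehat F_j|^2\le C$, while $\int_{2k-1}^{2k}m_k\,ds\le Ck^{-1/2}$.

Letting $j\to\infty$ and then $\Lambda\to\infty$ proves this case.

In general, let $h_j'=h_j\mathbf 1_{\{|h_j|\le t\}}$, so that $\|h_j-h_j'\|_{L^{16/9}}\le Ct^{-1/8}$. Pass to a subsequence that attains $\limsup\|K_jh_j\|$ and along which $h_j'\rightharpoonup h'$. Then $|h'|\le t$ and $\|h'\|_{L^{16/9}}\le Ct^{-1/8}$. The first case applies to $h_j'-h'$, so (15) gives $\limsup\|K_jh_j\|\le Ct^{-1/8}$. Letting $t\to\infty$ proves (16).

Finally, let $(z_j)$ be bounded in the data space. Along a subsequence, $v_j=K_j^*z_j\rightharpoonup v$. By (16),
$$\langle v_j,v_j-v\rangle=\operatorname{Re}\langle z_j,K_j(v_j-v)\rangle\to0,$$
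so $v_j\to v$ in norm. This proves the compactness assertion and upgrades the weak convergence of $T_k$ and $P_k$ to strong convergence. ∎

#### 2) Proof for Proposition 2

We complexify all operators. Call an operator *almost nonnegative* if it is the sum of a nonnegative self-adjoint operator and a Hilbert–Schmidt (HS) operator.

**Lemma 2.** Let $Y$ be a compact operator on a separable Hilbert space, and suppose that $Y-Y^*$ is HS. If $Y$ has only finitely many eigenvalues with negative real part, then $Y$ is almost nonnegative.

*Proof.* Let $n_0$ be the total algebraic multiplicity of those eigenvalues. Let $Y_m$ be the compressions of $Y$ to an increasing sequence of finite-dimensional subspaces with dense union. Then $Y_m\to Y$ in norm.

In a Schur basis, $Y_m=D_m+N_m$, with $D_m$ diagonal and $N_m$ strictly upper triangular. Comparing entries gives
$$\|Y_m-\operatorname{Re}D_m\|_{\rm HS}\le\|Y_m-Y_m^*\|_{\rm HS}\le\|Y-Y^*\|_{\rm HS}.$$

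Fix $\epsilon>0$. By continuity of Riesz projections, for large $m$ at most $n_0$ diagonal entries of $\operatorname{Re}D_m$ lie below $-\epsilon$. Each has modulus at most $\|Y\|$. Thus $Y_m+\epsilon I$ is a nonnegative operator plus an operator of HS norm at most
$$\|Y-Y^*\|_{\rm HS}+\sqrt{n_0}\,\|Y\|.$$
This bound is independent of $m$ and $\epsilon$. Closed HS balls are weakly compact, so we may let $m\to\infty$ and then $\epsilon\to0$. ∎

*Step 1: the weight is negative on a set of positive measure.* This is the only step that uses $d=2$.

By the Fourier slice theorem, $R_\theta q_*\in H^{1/2}(\mathbb R)$ for almost every $\theta$. Its essential range is then an interval containing zero. Otherwise, truncation across a gap would put an indicator $\mathbf 1_E$ in $H^{1/2}$, with $E\subset[-1,1]$ of positive measure. Subadditivity in $t$ gives $\|\mathbf 1_E(\cdot+t)-\mathbf 1_E\|_{L^2}^2\ge c|t|$ for $|t|\le1$, so the $H^{1/2}$ seminorm of $\mathbf 1_E$ is infinite.

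Consequently, $\Phi_c<|\Phi|<2\pi$ on a positive measure of illuminated lines. On such a line, $w=\psi(\Phi^+)$, where
$$\psi(t)=\nu(\theta)\cos t+\nu(-\theta)\cos(\Phi-t).\tag{17}$$
If $|\Phi|\le\pi$, then $\psi(0)$ or $\psi(\Phi)$ is negative by (6). If $\pi<|\Phi|<2\pi$, then $\psi(\Phi/2)<0$. In either case, $\psi<0$ on an interval between $0$ and $\Phi$.

Along the line, $\Phi^+$ is Lipschitz, takes every value between $0$ and $\Phi$, and has zero derivative almost everywhere outside $\Omega$. Hence $w<0$ on a part of the line of positive length inside $\Omega$. By Fubini's theorem, the function $\sigma$ in (9) is negative on a subset of $\Omega\times S$ of positive measure.

*Step 2: $T-T^*$ is HS.* The weight $w$ is even in $\theta$ and uniformly Lipschitz along lines of direction $\theta$. The kernel of $T-T^*$ is therefore $O(|x-x'|^{2-d})$, which is square integrable for $d\le3$. The operator $T$ itself is compact, because its kernel is weakly singular.

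*Step 3: $T$ is not almost nonnegative.* By Step 1, there are a real $\chi\in C_c^\infty(\Omega)$ and a continuous $\kappa\ge0$ on $S$ such that
$$I_0=\iint\chi(x)^2\kappa(\omega)\sigma(x,\omega)\,dx\,d\omega<0.$$
Let $\phi_\epsilon$ be the centered Gaussian density on $\mathbb R$ with variance $\epsilon^2$, and put
$$b_\epsilon(z)=\int_S\kappa(\omega)\phi_\epsilon(z\cdot\omega)\,d\omega .$$
Let $\Gamma_\epsilon$ be the operator with kernel $\chi(x)\chi(x')b_\epsilon(x'-x)$. It is a positive mixture, of finite total mass, of rank-one projections onto the functions $\chi(x)e^{is\omega\cdot x}$. Hence it is nonnegative and of trace class, and $\operatorname{tr}(T\Gamma_\epsilon)$ is the integral of the product of the two kernels.

Since $0\le b_\epsilon(z)\le C\min(\epsilon^{-1},|z|^{-1})$, we have for small $\epsilon$
$$\|\Gamma_\epsilon\|_{\rm HS}\le C\sqrt{\log(1/\epsilon)}.\tag{18}$$
The same bound on $b_\epsilon$ shows that replacing $\chi(x')$ by $\chi(x)$, on $|x'-x|<2$, changes the trace integral by $O(1)$. Polar coordinates and scaling then give
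$$\operatorname{tr}(T\Gamma_\epsilon)=\int\chi(x)^2\int_Sw(x,\theta)\int_0^{2/\epsilon}b_1(r\theta)\,dr\,d\theta\,dx+O(1).$$
As $r\to\infty$, $r\,b_1(r\theta)\to\int_{S\cap\theta^\perp}\kappa$ uniformly in $\theta$. Exchanging the integrations over orthogonal pairs $(\theta,\omega)$ yields
$$\operatorname{tr}(T\Gamma_\epsilon)=(I_0+o(1))\log(1/\epsilon).$$
If $T$ were almost nonnegative, (18) would bound this trace below by $-C\sqrt{\log(1/\epsilon)}$. This contradicts $I_0<0$.

*Step 4: eigenvalues.* Let $Q$ be the orthogonal projection onto $W$, and put
$$M=I+\eta QPQ,\qquad Y=M^{-1/2}QTQM^{-1/2}.$$
By Step 2, $Y$ is compact and $Y-Y^*$ is HS. The operator $T-M^{1/2}YM^{1/2}$ has finite rank, so Step 3 shows that $Y$ is not almost nonnegative. By Lemma 2, $Y$ has infinitely many eigenvalues with negative real part. So does the similar operator $A_\infty=M^{-1}QTQ$.

Take any sequences $k_m,j_m\to\infty$, and let $A_m$ be the corresponding operators (3) on $L^2(\Omega)$. The inverses in (3) are contractions and converge strongly to $M^{-1}$. By Proposition 1, $A_m\to A_\infty$ strongly.

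Each $A_m$ has finite rank. The last assertion of Proposition 1 then shows that the family is collectively compact, meaning that the union of the images of the unit ball is precompact. For a strongly convergent, collectively compact sequence, every neighborhood of a nonzero eigenvalue of the limit contains an eigenvalue of $A_m$ for all large $m$ [15, Ch. 4]. The sequences $k_m,j_m$ were arbitrary, so both assertions about eigenvalues follow.

*Step 5: growth.* Let $Av=\mu v$ with $v\ne0$ and $\operatorname{Re}\mu\le-c$. The linearized iteration started at $v$ produces $x_nv$, where $x_0=1$, $x_1=1-\gamma\mu$, and
$$x_{n+1}=(1-\gamma\mu)\big((1+\beta_n)x_n-\beta_nx_{n-1}\big).$$
If $|x_n|\ge|x_{n-1}|$, the second factor has modulus at least $|x_n|$. Since $|1-\gamma\mu|\ge1+c\gamma$, induction gives (7). ∎

#### 3) Proof for Proposition 3

By [16, Lemma 2], an operator $h\mapsto\int_S\int_{\mathbb R}a(x,\theta)h(x+t\theta)\,dt\,d\theta$ with smooth $a$ is a classical pseudodifferential operator of order $-1$, with principal symbol $2\pi\int_Sa(x,\theta)\delta(\theta\cdot\xi)\,d\theta$.

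For smooth $\nu$ and $q_*$, the operator $T$ has this form with $a=\nu\cos\Phi^+$. Its principal symbol is $\pi\sigma(x,\xi/|\xi|)/|\xi|$, and
$$|\langle Th,h'\rangle|\le C\|h\|_{H^{-1/2}}\|h'\|_{H^{-1/2}}.\tag{19}$$

*Part (a).* We have $0\le\Phi^+\le\Phi<\Phi_c\le\pi$. The sinusoid (17) is positive at $0$ and at $\Phi$. Its zeros are simple and spaced by $\pi$, so it is positive on $[0,\Phi]$. Thus $w>0$ everywhere, and Gårding's inequality gives
$$\langle Th,h\rangle\ge2c\|h\|_{H^{-1/2}}^2-C\|h\|_{H^{-1}}^2,\qquad h\in L^2(\Omega).$$
Let $W$ consist of the functions whose Fourier coefficients on $[-2,2]^d$ vanish up to a frequency $\Lambda$. On $W$, we have $\|h\|^2_{H^{-1}}\le C\Lambda^{-1}\|h\|^2_{H^{-1/2}}$. Taking $\Lambda$ large proves (8).

*Part (b).* We use a chain of weak particles. Choose a nonnegative, radial, radially nonincreasing $\phi\in C_c^\infty(B_1)$ whose integral along a diameter is one. Choose distinct points $z_1,\dots,z_N$ on $\{t\theta_0:|t|\le1/2\}$. For small $\epsilon$, put
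$$\Omega=\bigcup_{j=1}^NB(z_j,\epsilon),\qquad q_*(x)=\frac{\Phi_0}{N\epsilon}\sum_{j=1}^N\phi\Big(\frac{x-z_j}\epsilon\Big).$$
Every phase shift is at most $\Phi_0$, with equality on the line through the centers.

Write $\|Rh\|^2=\int_S\int_{\theta^\perp}|R_\theta h|^2$. This is a constant multiple of $\int|\widehat h|^2|\xi|^{-1}d\xi$. For functions supported in $B_1$, it is therefore equivalent to $\|h\|^2_{H^{-1/2}}$. For such functions and a weight $b(x,\theta)$,
$$\|R(bh)\|\le C\sup_\theta\|b(\cdot,\theta)\|_{C^3(B_2)}\,\|Rh\|.\tag{20}$$
To see this, cut $b$ off smoothly outside $B_1$ and expand it in a Fourier series in $x$. The coefficients are $O((1+|\xi|)^{-3})$ uniformly in $\theta$, while multiplication by $e^{i\xi\cdot x}$ has norm $O((1+|\xi|)^{1/2})$ on $H^{-1/2}$. The resulting series converges in 2D.

Split $h=\sum_jh_j$ according to the disks, and consider first the diagonal terms. On the $j$th disk, $\Phi^+=a_j+\delta_j$. Here $a_j$ is the phase collected in later disks and depends only on the oriented line, while
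$$\delta_j(x,\theta)=\frac{\Phi_0}N\int_0^\infty\phi\Big(\frac{x-z_j}\epsilon+t\theta\Big)dt .$$
Insert
$$\cos\Phi^+=\cos a_j+\cos a_j\,(\cos\delta_j-1)-\sin a_j\sin\delta_j$$
into (12). Rescaling the disk and applying (20) to $\cos\delta_j-1$ and $\sin\delta_j$ gives
$$\langle Th_j,h_j\rangle\ge\frac12\int_S\int_{\theta^\perp}\big[\nu(\theta)\cos a_j+\nu(-\theta)\cos a_j'\big](R_\theta h_j)^2-\frac CN\|Rh_j\|^2,$$
where $a_j'$ refers to the reversed line and $C$ is independent of $N$ and $\epsilon$.

If the line meets no other disk, the bracket equals $\nu(\theta)+\nu(-\theta)$, which is bounded below by a positive constant. Otherwise, $\theta=\pm\theta_0+O_N(\epsilon)$, and $a_j,a_j'\ge0$ satisfy $a_j+a_j'\le\Phi_0$. By the sinusoid argument in part (a), the bracket at $\theta=\pm\theta_0$ is positive on this compact triangle. Hence there is $c_0>0$, independent of $N$, such that for $\epsilon$ small depending on $N$,
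$$\langle Th_j,h_j\rangle\ge(c_0-C/N)\|Rh_j\|^2 .\tag{21}$$

For $i\ne j$, put $x=z_i+\epsilon\tilde x$ and $x'=z_j+\epsilon\tilde x'$, with $\tilde x,\tilde x'\in B_2$. The direction from $x$ to $x'$ is $\theta=\pm\theta_0+\epsilon\theta_1$, where $\theta_1$ and its derivatives in $(\tilde x,\tilde x')$ are bounded uniformly in $\epsilon$. Let $\perp$ denote rotation by a right angle. The rescaled offset of the line from the center $z_l$ is
$$\epsilon^{-1}(x-z_l)\cdot\theta^\perp=\tilde x\cdot\theta^\perp+(z_i-z_l)\cdot\theta_1^\perp,$$
and it obeys the same bounds.

Each of $\Phi^+(x,\pm\theta)$ is $\delta_i(x,\pm\theta)$ plus a sum of fixed smooth functions of these offsets. The kernel in (5) is therefore smooth in $(\tilde x,\tilde x')$, with bounds independent of $\epsilon$. Put $\tilde h_j(\tilde x)=h_j(z_j+\epsilon\tilde x)$, so that $\|Rh_j\|^2=\epsilon^3\|R\tilde h_j\|^2$. Then
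$$|\langle Th_j,h_i\rangle|\le C_N\epsilon^4\|\tilde h_i\|_{H^{-1/2}}\|\tilde h_j\|_{H^{-1/2}}\le C_N'\,\epsilon\,\|Rh_i\|\|Rh_j\|.\tag{22}$$
Choose $N$ large and then $\epsilon$ small. By (21) and (22),
$$\langle Th,h\rangle\ge\frac{c_0}2\sum_j\|Rh_j\|^2\ge\frac{c_0}{2N}\|Rh\|^2,$$
which is (8).

*Local convergence.* For fixed $V\subset W$, the matrix $A$ converges to $(I+\eta\Pi P\Pi)^{-1}\Pi T\Pi$ on $V$. An eigenpair $(\mu,v)$ of this limit satisfies
$$\mu=\frac{\langle Tv,v\rangle}{\langle(I+\eta P)v,v\rangle}.$$
By (8) and (19), $0<|\mu|\le\|T\|$ and $|\mu|\le C\operatorname{Re}\mu$, with $C$ independent of $V$ and $\eta$.

For momentum $\alpha$, the eigenvalues of the linearized two-step iteration solve
$$z^2=(1-\gamma\mu)\big((1+\alpha)z-\alpha\big).$$
The two roots are $\alpha+O(\gamma|\mu|)$ and $1-\gamma\mu/(1-\alpha)+O(\gamma^2|\mu|^2)$. Both lie in the open unit disk for $\gamma\le\gamma_0$, with $\gamma_0$ independent of $V$ and $\eta$. This remains true for large finite $k$.

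In a suitable norm, the smooth map $(q_n,q_{n-1})\mapsto(q_{n+1},q_n)$ is then a uniform contraction near $(q_*,q_*)$ once $\beta_n$ is close to $\alpha$. The finitely many earlier steps are continuous and fix $(q_*,q_*)$. This proves local linear convergence. ∎

#### 4) Proof for Proposition 4

The Hessian at $q_*$ is the form $\|J(q_*)h\|^2$, and its limit is given by (13). If the limit vanishes at $h$, then the entire function $\widehat h$ vanishes on a subset of $\mathbb R^d$ of positive measure, so $h=0$. The limit is thus at least $c\|h\|^2$ on $V$, for some $c>0$.

By Lemma 1 and the resolvent identity, $q\mapsto J(q)|_V$ is bounded and Lipschitz on bounded subsets of $q_*+V$, uniformly for large $k$. The convergence in (13) is therefore uniform over $q,q'\in\mathcal C$ and unit vectors $h\in V$.

For $q\in\mathcal C$ and $h=q-q_*$, we obtain
$$\begin{aligned}
\langle\nabla\mathcal D(q),h\rangle&=\int_0^1\operatorname{Re}\langle J(q_*+th)h,J(q)h\rangle\,dt\\
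&=\int_S\nu\int_{\theta^\perp}R_\theta h\,\sin(R_\theta h)+o(1)\|h\|^2\\
&\ge\Big(c\,\frac{\sin\Phi_0}{\Phi_0}-o(1)\Big)\|h\|^2,
\end{aligned}$$
uniformly on $\mathcal C$. A stationary point $q$ satisfies $\langle\nabla\mathcal D(q),q_*-q\rangle\ge0$. For large $k$, this forces $q=q_*$. ∎
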